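# Lower Bounds on Stability in Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how stable a Hypothesis Transfer Learning (HTL) algorithm can be if it also has to learn. We work with the square loss, $m$ target samples, a source hypothesis of target risk $r$, and inputs in a unit ball of dimension at least $1/\lambda\ge2$. The algorithm is arbitrary, but its expected risk must come within $rN/m$ of the best $\lambda$-regularized linear correction of the source, where $3/\lambda\le N\le m/48$. When $N$ is polynomial in $1/\lambda$, we show that the best worst-case hypothesis stability is $\Theta(r/(m\sqrt\lambda))$, and that Regularized Least Squares attains it. Thus the stability bound of Kuzborskij & Orabona (2013) improves by a factor of order at least $\lambda^{-1/2}$, and in this range no change of algorithm improves it further. A restriction on $N$ is necessary: stability $\mathcal O(r/m)$ is possible exactly when $N$ is exponential in $1/\lambda$. For inputs uniform on a cube of dimension $\lfloor1/\lambda\rfloor$, we determine the optimal stability, up to constants, over the whole range of $N$.

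## 1. Introduction

In Hypothesis Transfer Learning, the learner receives a predictor $f'$ built on a source domain and corrects it using a sample from the target domain. Kuzborskij & Orabona (2013) studied the correction computed by Regularized Least Squares (RLS) with parameter $\lambda$. Their guarantee for the Leave-One-Out (LOO) risk rests on a bound on hypothesis stability, the expected change in test loss caused by deleting a training point. For $\lambda\ge1/m$, source risk $r$ and truncation level $C$, their bound reads

$$\gamma=\mathcal O\left(\frac{r+\min\{C^2,r/\lambda\}}{m\lambda}\right).\tag{1}$$

So a good source makes the algorithm stable, and freedom to move away from the source makes it unstable. It is not clear how much of (1) is due to the proof, how much to RLS, and how much to the problem. An algorithm that returns $f'$ is perfectly stable, so the question only makes sense among algorithms that learn about as well as RLS. Even among those, one could hope to remove $\lambda$ altogether, since the stability of nearest neighbor rules does not depend on dimension.

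In this paper we prove lower bounds that hold for all such algorithms. They may be randomized, may output nonlinear corrections, and may know the input distribution. We allow an excess risk of $rN/m$ over the regularized benchmark, for any $N$ between $3/\lambda$, which RLS achieves, and $m/48$. In dimension at least $1/\lambda\ge2$, and for $N$ polynomial in $1/\lambda$, the optimal stability has order $r/(m\sqrt\lambda)$. This covers every schedule $\lambda=m^{-a}$ with fixed $0<a<1$ and large $m$, even if the allowed excess risk is $r/48$.

We also construct two algorithms that show the limits of these lower bounds. The first has stability $\mathcal O(r/m)$ under every distribution, with $N$ exponential in $1/\lambda$, and we prove that this price is necessary. The second is optimal for every admissible $N$ when the inputs are uniform on a cube. It shows that the cube is not the hardest input distribution. Our tight lower bound uses an algebraic code instead.

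Section 2 states the problem, Section 3 discusses earlier work, and Section 4 describes the algorithms. Section 5 contains the results, of which Theorem 2 is the main one, followed by their implications and proofs. Section 6 concludes.

## 2. Definitions and Problem Setting

The input space is the Euclidean unit ball of $\mathbb R^p$, and labels lie in $[-B,B]$. The training set $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, and the test point $z=(x,y)$ are drawn i.i.d. from a target distribution $\mu$. Deleting $z_i$ gives $S^{\setminus i}$. The loss is $\ell(f,z)=(f(x)-y)^2$ and the risk is $R_\mu(f)=\mathbb E_z\ell(f,z)$. Logarithms are natural.

We fix a bounded source hypothesis $f'$ and write $u=y-f'(x)$ and $u_i=y_i-f'(x_i)$. Thus $R_\mu(f')=\mathbb Eu^2$.

An HTL algorithm $A$ is any measurable map from a training set, $f'$ and an independent random seed to a real-valued hypothesis $f_S$. The same seed is used on $S$ and $S^{\setminus i}$, and expectations include the seed.

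**Definition 1** (Stability; Bousquet & Elisseeff, 2002). *The hypothesis stability and the pointwise hypothesis stability of $A$ at $\mu$ are*

$$\gamma_\mu(A)=\max_i\mathbb E|\ell(f_S,z)-\ell(f_{S^{\setminus i}},z)|,\qquad \gamma^{\rm pt}_\mu(A)=\max_i\mathbb E|\ell(f_S,z_i)-\ell(f_{S^{\setminus i}},z_i)|.$$

### 2.1. Stable Transfer Problem

Accuracy is measured against the population objective of RLS,

$$L_\lambda(\mu)=\min_{w\in\mathbb R^p}\ \mathbb E(w^\top x-u)^2+\lambda\|w\|^2\ \le\ R_\mu(f').$$

**Definition 2** (Competitive algorithm). *An algorithm is $(\lambda,N)$-competitive at $\mu$ if*

$$\mathbb E R_\mu(f_S)\le L_\lambda(\mu)+\frac Nm R_\mu(f').\tag{2}$$

*It is $(\lambda,N)$-competitive if this holds for every $\mu$.*

One may think of $N$ as the number of parameters that the algorithm can afford to estimate. A larger $N$ is a weaker requirement. Given $r>0$, we seek the smallest possible value of

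$$\gamma(A)=\sup\{\gamma_\mu(A):R_\mu(f')=r\}$$

among competitive algorithms. We define $\gamma^{\rm pt}(A)$ in the same way.

## 3. Related Work

The bound (1) is Theorem 3 of Kuzborskij & Orabona (2013). Its printed proof applies their Lemma 2, which concerns a training point, at an independent test point. As we recall, the authors later issued a correction. We do not rely on that theorem, and we will see that training and test points lead to different optimal rates. Aghbalou & Staerman (2023) extended the analysis to classification losses. For the square loss they bound both kinds of stability by $8r(1+4/\lambda)/(m\lambda)$. Kuzborskij & Orabona (2017) obtained source-dependent bounds through Rademacher complexity. All of these are upper bounds for regularized risk minimization.

Lower bounds that trade stability against accuracy are known for stronger notions. Chen et al. (2018) treat the uniform stability of optimization methods, and Dagan & Feldman (2020) treat uniformly stable classification. Chakraborty et al. (2026) develop a minimax theory of stable estimation, whose two main notions both take a supremum over data sets. Here the sample, the deleted point and the test point are all random, so instability has to be exhibited on typical data. We are not aware of an earlier lower bound on hypothesis stability that grows with $1/\lambda$ and holds for all algorithms.

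On the positive side, the stability of local rules goes back to Rogers & Wagner (1978). Soloff et al. (2024) show that bagging a bounded predictor over subsamples of size $n_0\le m/2$ makes the average change in prediction $\mathcal O(\sqrt{n_0}/m)$. This square root is analogous to the one in our upper bound. The risk bound that we use for RLS is due to Zhang (2003).

Our lower bound adapts the fingerprinting method from differential privacy (Bun et al., 2014), in its score-function form (Cai et al., 2023). We differentiate in a direction chosen by the test point, and we select the input distribution so that almost no training point is aligned with that direction. The constructions use standard tools: dual BCH codes, random hyperplane hashing (Charikar, 2002), and the noise operator on the cube (O'Donnell, 2014). Our exponential threshold resembles the exponential lower bound of Figiel et al. (1988) on the rank of bounded operators on $L_1$ that fix a given subspace.

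## 4. Hypothesis Transfer through Least Squares and Smoothing

We state Algorithm 2 of Kuzborskij & Orabona (2013) with a general feature map. Let $T_C(t)=\min(\max(t,-C),C)$. Throughout, $C\ge B+\|f'\|_\infty$, and $C=\infty$ is allowed.

**Algorithm 1** (RLS transfer). *Given a feature map with $\|\phi(x)\|\le1$ and a penalty $\alpha\ge1$, output*

$$f_S(x)=f'(x)+T_C(\hat w_S^\top\phi(x)),\qquad \hat w_S=\operatorname*{argmin}_w\sum_{i}(w^\top\phi(x_i)-u_i)^2+\alpha\|w\|^2.$$

As in the usual closed-form LOO formula, $\alpha$ stays the same when a point is deleted. The original algorithm has $\phi(x)=x$ and $\alpha=m\lambda$.

The next algorithm uses the cells of a random partition as features.

**Algorithm 2** (Hashed transfer). *Let $D=\lceil\pi/\lambda\rceil$ and $m\ge2^D$. Draw independent $g_k\sim\mathcal N(0,I_p)$ and $g_k'\sim\mathcal N(0,1)$ for $k\le D$, and set*

$$b_k(x)=\operatorname{sign}\left(g_k^\top x+g'_k\sqrt{1-\|x\|^2}\right).$$

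*Run Algorithm 1 with $\alpha=m2^{-D}$, taking $\phi(x)\in\mathbb R^{2^D}$ to be the coordinate vector indexed by $b(x)\in\{\pm1\}^D$.*

The last algorithm is designed for the *cube marginal*. This is the uniform distribution on $\{\pm d^{-1/2}\}^d$, where $d=\lfloor1/\lambda\rfloor$, placed in the first $d$ coordinates of $\mathbb R^p$.

**Algorithm 3** (Smoothed transfer). *Let $\rho=\min\{1,\sqrt{\lambda\log(\lambda N)}\}$. Output*

$$f_S(x)=f'(x)+\frac1m\sum_i u_ih(x,x_i),\qquad h(v,v')=\frac1\rho\left(\prod_{k=1}^d(1+\rho d\,v_kv'_k)-1\right).$$

*On $S^{\setminus i}$, omit the $i$-th term and keep the factor $1/m$.*

## 5. Analysis of the Best Achievable Stability

We first sharpen (1).

**Theorem 1.** *Let $1/m\le\lambda\le1$. Algorithm 1 with $\phi(x)=x$ and $\alpha=m\lambda$ is $(\lambda,3/\lambda)$-competitive, and for every $\mu$,*

$$\gamma_\mu\le\frac{40R_\mu(f')}{m\sqrt\lambda},\qquad\gamma_\mu^{\rm pt}\le\frac{3R_\mu(f')}{m\lambda}.$$

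Our main result bounds the stability of every competitive algorithm from below. It assumes

$$0<\lambda\le\tfrac12,\qquad p\ge\tfrac1\lambda,\qquad\tfrac3\lambda\le N\le\tfrac m{48},\qquad\|f'\|_\infty+\sqrt r\le B.\tag{3}$$

The last condition ensures that $f'(x)\pm\sqrt r$ are valid labels.

**Theorem 2.** *Assume (3), and let $A$ be any $(\lambda,N)$-competitive algorithm.*

*(a) Its hypothesis stability satisfies*
$$\gamma(A)\ge\frac{r}{2000\,m\sqrt\lambda}\cdot\frac{\log(1/\lambda)}{\log N}.$$

*(b) It also satisfies*
$$\gamma(A)\ge\frac r{640\,m}\max\left\{1,\frac1{\sqrt{\lambda\log(\lambda N)}}\right\}.$$
*This remains true if both (2) and the supremum in $\gamma(A)$ are restricted to targets with the cube marginal.*

*(c) If the corrections $f_S-f'$ and $f_{S^{\setminus i}}-f'$ are always linear in $x$, then $\gamma(A)\ge r/(200\,m\sqrt\lambda)$.*

*(d) Its pointwise stability satisfies $\gamma^{\rm pt}(A)\ge r/(160\,m\lambda)$.*

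In each part, the hard targets share one input distribution, which depends only on $\lambda$ and $N$. Unlabeled data therefore cannot help.

The bounds in (a) and (b) weaken as $N$ grows. The next theorem shows that some such decay is unavoidable.

**Theorem 3.** *(a) If $m\ge2^{\lceil\pi/\lambda\rceil}$, then Algorithm 2 is $(\lambda,3\cdot2^{\lceil\pi/\lambda\rceil})$-competitive, and $\gamma_\mu\le48R_\mu(f')/m$ for every $\mu$.*

*(b) Let $\lambda\le1$ and $3/\lambda\le N\le m$. At every $\mu$ with the cube marginal, Algorithm 3 is $(\lambda,N)$-competitive and*

$$\gamma_\mu\le\frac{7R_\mu(f')}m\max\left\{1,\frac1{\sqrt{\lambda\log(\lambda N)}}\right\}.$$

### 5.1. Implications

Assume (3), and let $\gamma^*$ be the infimum of $\gamma(A)$ over $(\lambda,N)$-competitive algorithms.

First suppose that $N\le\lambda^{-k}$. Theorems 1 and 2(a) give

$$\frac{r}{2000\,k\,m\sqrt\lambda}\le\gamma^*\le\frac{40\,r}{m\sqrt\lambda}.\tag{4}$$

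The guarantee of RLS has $N=3/\lambda\le\lambda^{-3}$. So, up to an absolute constant, RLS is the most stable algorithm with its own risk guarantee. If $\lambda\le m^{-a}$, then (4) holds with $k=1/a$ for every admissible $N$, and even an excess risk of $r/48$ buys only a constant factor in stability. The linear dependence on the source risk is also optimal.

Next, consider stability that does not depend on $\lambda$. By Theorem 2(b), $\gamma^*\le\kappa r/m$ forces

$$N\ge\frac1\lambda\exp\left(\frac1{640^2\kappa^2\lambda}\right).$$

Conversely, $N\ge3\cdot2^{\lceil\pi/\lambda\rceil}$ gives $\kappa=48$. Since $N\le m$, a competitive algorithm can be as stable as a local rule only with exponentially many samples. By Theorem 2(c), it must also use nonlinear corrections when $\lambda$ is small.

For the cube marginal, Theorems 2(b) and 3(b) match for every admissible $N$. The optimal stability there is

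$$\Theta\left(\frac rm\max\left\{1,\frac1{\sqrt{\lambda\log(\lambda N)}}\right\}\right).$$

At $N=\lambda^{-3}$ this is smaller than (4) by a factor of order $\sqrt{\log(1/\lambda)}$. Hence the cube cannot be used to prove (4).

Pointwise stability behaves differently. By Theorems 1 and 2(d), its optimal value is $\Theta(r/(m\lambda))$ for every admissible $N$. The factor $1/\lambda$ in (1) is thus the right one at a training point, while its square root suffices at a test point.

Finally, consider the LOO risk. For losses bounded by $M$, Theorem 1 of Kuzborskij & Orabona (2013) bounds its mean squared deviation from the risk by $M\,\mathbb E\ell(f_{S^{\setminus i}},z_i)/m+3M\gamma_\mu$. For RLS with finite $C$ we have $M\le4C^2$ and $\mathbb E\ell(f_{S^{\setminus i}},z_i)\le r+\gamma^{\rm pt}_\mu\le4r$. Their main bound therefore improves to $\mathcal O(C^2r/(m\sqrt\lambda))$. By (4), for polynomial $N$, no competitive algorithm can reduce the worst-case order of the stability entering that inequality. This is a limit on what hypothesis stability can certify, and not a lower bound on the LOO deviation itself.

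### 5.2. Proof of Theorem 2

Let $d\le1/\lambda$, and let $\nu$ be a finitely supported distribution on unit vectors of $\mathbb R^d\subseteq\mathbb R^p$. Set $\tau=\sqrt{12N/m}\le1/2$. For $\theta\in\mathbb R^d$, define the target $\mu_\theta$ by

$$x\sim\nu,\qquad y=f'(x)+\sqrt r\,\sigma,\qquad\sigma\in\{\pm1\},\qquad\mathbb E[\sigma\mid x]=\tau\sin(\theta^\top x).$$

The source has risk exactly $r$ under every $\mu_\theta$. We draw $\theta\sim\mathcal N(0,I_d)$, and expectations in this subsection include $\theta$. Write

$$F_S=\frac{f_S-f'}{\sqrt r},\qquad\Delta_i=F_S-F_{S^{\setminus i}},\qquad q(\delta)=\mathbb E\left[(x^\top x')^2\,\mathbf 1\{|x^\top x'|>\delta\}\right],$$

where $x,x'\sim\nu$ are independent.

The idea is to move $\theta$ in the direction of the test point $x$. An accurate prediction at $x$ must follow this movement, while the law of the $i$-th label changes only in proportion to $x^\top x_i$. If these inner products are small, the algorithm must be sensitive to individual labels.

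**Lemma 1.** *Suppose that $A$ is $(\lambda,N)$-competitive at every $\mu_\theta$, and that $q(\delta)\le1/(320N)$. Then*

$$W:=\sum_{i=1}^m\mathbb E\left[|\Delta_i(x)|\,|x^\top x_i|\,\mathbf 1\{|x^\top x_i|\le\delta\}\right]\ge\frac1{80}.$$

*Proof.* We may assume $W<\infty$. Let $V=\mathbb EF_S(x)^2$, which is finite by (2). We bound from both sides the relative improvement over the source,

$$Q:=1-\frac{\mathbb ER_{\mu_\theta}(f_S)}r=2\tau\,\mathbb E[\sin(\theta^\top x)F_S(x)]-V.$$

*Lower bound on $Q$.* For fixed $x$, the variable $g=\theta^\top x$ is standard normal, and $\mathbb E[g\sin g]=\mathbb E\cos g=e^{-1/2}$. Use $w=\tau\sqrt r\,\theta/(2\sqrt e)$ in the definition of $L_\lambda(\mu_\theta)$. Since $\lambda d\le1$,

$$\frac{\mathbb EL_\lambda(\mu_\theta)}r\le1-\frac{\tau^2}e+\frac{\tau^2}{4e}+\frac{\lambda d\,\tau^2}{4e}\le1-\frac{\tau^2}{2e}.$$

As $N/m=\tau^2/12$, condition (2) gives

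$$Q\ge\tau^2\left(\frac1{2e}-\frac1{12}\right)\ge\frac{\tau^2}{10}.\tag{5}$$

*Integration by parts.* For $x$ in the support of $\nu$, let $\bar F_x(\theta)=\mathbb E[F_S(x)\mid\theta]$. The sample takes finitely many values, so $\bar F_x$ is a polynomial in finitely many functions $\sin(\theta^\top v)$. In particular it is smooth and bounded, with bounded gradient. Define

$$\omega(t)=e^{t^2/2}\int_t^\infty\sin(s)\,e^{-s^2/2}\,ds.$$

The integrand is odd, so $\omega$ is even. For $t\ge0$, the inequality $|\sin s|\le s$ gives $|\omega(t)|\le1$. Condition on the component of $\theta$ orthogonal to $x$ and integrate by parts in $g=\theta^\top x$. This yields

$$\mathbb E[\sin(\theta^\top x)F_S(x)]=\mathbb E[\omega(\theta^\top x)\,x^\top\nabla\bar F_x(\theta)]\le\mathbb E|x^\top\nabla\bar F_x(\theta)|.\tag{6}$$

*Upper bound on $Q$.* Differentiating the probability of the sample gives

$$x^\top\nabla\bar F_x(\theta)=\mathbb E\Big[F_S(x)\sum_is_i\,\Big|\,\theta,x\Big],\qquad s_i=\frac{\tau\sigma_i\cos(\theta^\top x_i)}{1+\tau\sigma_i\sin(\theta^\top x_i)}\,x^\top x_i.$$

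We have $|s_i|\le2\tau|x^\top x_i|$. Summing over $\sigma_i=\pm1$ shows that, given $(\theta,x,x_i)$, the variable $s_i$ has mean zero and second moment at most $\frac43\tau^2(x^\top x_i)^2$.

Split $s_i=s_i'+s_i''$, where $s_i'=s_i\mathbf 1\{|x^\top x_i|\le\delta\}$. Given $(\theta,x)$, both parts are centered functions of $z_i$ alone.

The variable $F_{S^{\setminus i}}(x)$ is conditionally independent of $z_i$. We may therefore replace $F_S(x)s_i'$ by $\Delta_i(x)s_i'$ inside the conditional expectation. The terms $s_i'$ thus contribute at most $2\tau W$ to the right side of (6).

The terms $s_i''$ are conditionally independent, so $\mathbb E(\sum_is_i'')^2\le\frac43\tau^2mq(\delta)$. By the Cauchy–Schwarz inequality, they contribute at most $\tau\sqrt{\frac43Vmq(\delta)}$. Hence

$$Q\le4\tau^2W+2\tau^2\sqrt{\tfrac43Vmq(\delta)}-V\le4\tau^2W+\tfrac43\tau^4mq(\delta).$$

Combining this with (5) and using $\tau^2m=12N$, we get

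$$\tfrac1{10}\le4W+16Nq(\delta)\le4W+\tfrac1{20}.\qquad\square$$

We next construct input distributions with small $q(\delta)$. We use Weil's bound (Lidl & Niederreiter, 1997, Theorem 5.38) in the following form. If $d$ is a power of two, $P\in\mathbb F_d[t]$ has odd degree, and $\operatorname{Tr}:\mathbb F_d\to\mathbb F_2$ is the trace, then

$$\Big|\sum_{t\in\mathbb F_d}(-1)^{\operatorname{Tr}P(t)}\Big|\le(\deg P-1)\sqrt d.$$

**Lemma 2.** *Under (3), the condition $q(\delta)\le1/(320N)$ holds in each of the following cases:*

*(i) for a suitable $\nu$ and some $0<\delta\le25\sqrt\lambda\,\log N/\log(1/\lambda)$;*

*(ii) for the cube marginal and $\delta=8\sqrt{\lambda\log(\lambda N)}$;*

*(iii) for any $\nu$ and $\delta=1$.*

*Proof.* (i) Let $d$ be the largest power of two not exceeding $1/\lambda$. Then $d^2\ge2d>1/\lambda$. Let $k$ be the least integer with $d^k\ge320N$, so that $k\ge2$. For $a\in\mathbb F_d^k$, put

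$$P_a(t)=\sum_{j=1}^ka_jt^{2j-1},\qquad v_a=d^{-1/2}\left((-1)^{\operatorname{Tr}P_a(t)}\right)_{t\in\mathbb F_d}.$$

Let $\nu$ be the law of $v_a$ for uniform $a$. If $a\ne a'$, then $P_a-P_{a'}$ has odd degree at most $2k-1$. Weil's bound gives $|v_a^\top v_{a'}|\le\delta:=2(k-1)/\sqrt d$. Therefore

$$q(\delta)\le\Pr(a=a')=d^{-k}\le\frac1{320N}.$$

Since $N\ge6$, we have $\log(320N)\le4.3\log N$. Thus

$$k-1<\frac{\log(320N)}{\log d}\le\frac{8.6\log N}{\log(1/\lambda)}.$$

The bound on $\delta$ follows from $d^{-1/2}\le\sqrt{2\lambda}$.

(ii) Here $d\ge1/(2\lambda)$, and $Z=\sqrt d\,x^\top x'$ is a normalized sum of $d$ independent signs. So $\mathbb EZ^4\le3$ and $\Pr(|Z|>t)\le2e^{-t^2/2}$. By the Cauchy–Schwarz inequality and $\lambda N\ge3$,

$$q(\delta)\le\frac{\sqrt6}d\,e^{-d\delta^2/4}\le2\sqrt6\,\lambda(\lambda N)^{-8}\le\frac{2\sqrt6}{3^7N}\le\frac1{320N}.$$

(iii) Inner products of unit vectors are at most one in absolute value, so $q(1)=0$. $\square$

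*Proof of Theorem 2.* For real $a,b$, the values of $(a-\sigma)^2-(b-\sigma)^2$ at $\sigma=1$ and $\sigma=-1$ differ by $4|a-b|$. Each test label has conditional probability at least $1/4$. Hence

$$r\,\mathbb E|\Delta_i(x)|\le\sup_\theta\gamma_{\mu_\theta}(A)\le\gamma(A).\tag{7}$$

Lemma 1 then gives $\sup_\theta\gamma_{\mu_\theta}(A)\ge r/(80m\delta)$. Part (a) follows from Lemma 2(i). Part (b) follows from Lemma 2(ii) and (iii), both applied to the cube marginal.

For (c), use the cube marginal with $\delta=1$. A linear function $\Delta$ satisfies $\mathbb E_x\Delta^4\le3(\mathbb E_x\Delta^2)^2$. Hölder's inequality then gives $(\mathbb E_x\Delta^2)^{1/2}\le\sqrt3\,\mathbb E_x|\Delta|$. Since $\mathbb E_x(x^\top x_i)^2=1/d\le2\lambda$,

$$\mathbb E_x\big[|\Delta_i(x)|\,|x^\top x_i|\big]\le\sqrt{6\lambda}\ \mathbb E_x|\Delta_i(x)|.$$

By Lemma 1 and (7), $1/80\le m\sqrt{6\lambda}\,\gamma(A)/r$, which proves (c).

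For (d), the prediction at $x_i$ depends on its own label, so we need a substitute for (7). Let $\psi$ be the triangular wave that equals the identity on $[-1,1]$ and is symmetric about both $1$ and $-1$. Put $\Lambda=T_{1/2}\circ\psi$.

For $\sigma=\pm1$, the value $\Lambda(a)$ is a 1-Lipschitz function of $|a-\sigma|$, and it is constant for $|a-\sigma|\le1/2$. As $t^2$ has slope at least one for $t\ge1/2$,

$$|\Lambda(a)-\Lambda(b)|\le|(a-\sigma)^2-(b-\sigma)^2|.\tag{8}$$

Moreover, $\Lambda$ is 1-Lipschitz and fixes every point of $[-1/2,1/2]$, an interval that contains $\mathbb E[\sigma\mid x]$. Replacing each $F$ by $\Lambda\circ F$ therefore does not increase the risk under any $\mu_\theta$.

Apply Lemma 1 to the modified algorithm, with $\delta=1$ and $\nu$ uniform on $d=\lfloor1/\lambda\rfloor$ orthonormal vectors. Now $|x^\top x_i|=\mathbf 1\{x=x_i\}$, so (8) gives

$$\frac1{80}\le\frac1d\sum_i\mathbb E\left|\Lambda(F_S(x_i))-\Lambda(F_{S^{\setminus i}}(x_i))\right|\le\frac{m\,\gamma^{\rm pt}(A)}{d\,r}.$$

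Using $d\ge1/(2\lambda)$ completes the proof. $\square$

### 5.3. Proofs of Theorems 1 and 3

For $n$ inputs, let $K$ be the Gram matrix of their features and let $H=K(K+\alpha I)^{-1}$. Denote by $|H|$ the matrix with entries $|H_{ij}|$.

**Lemma 3.** *Suppose that $|H|$ has operator norm at most $\kappa$ for every choice of $n=m+1$ inputs. Then Algorithm 1 satisfies*

$$\gamma_\mu\le\frac{(32\kappa+16)R_\mu(f')}m,\qquad\gamma^{\rm pt}_\mu\le\frac{3R_\mu(f')}\alpha,$$

*and, for every $w$,*

$$\mathbb ER_\mu(f_S)\le\Big(1+\frac3\alpha\Big)\Big(\mathbb E(w^\top\phi(x)-u)^2+\frac\alpha m\|w\|^2\Big).\tag{9}$$

*Proof.* Take $n$ i.i.d. points, and let $G=I-H=\alpha(K+\alpha I)^{-1}$. The residual vector of the untruncated fit on all $n$ points is $e=G(u_1,\dots,u_n)^\top$. Since $0\prec G\preceq I$, we have $\mathbb E\|e\|^2\le nR_\mu(f')$.

For an index set $J$, let $e^J$ be the residuals on $J$ of the untruncated fit that omits $J$. If the labels on $J$ are replaced by the predictions of that fit, then it also minimizes the objective on all $n$ points, with zero residuals on $J$. This gives the usual deletion formula

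$$G_{JJ}\,e^J=e_J.\tag{10}$$

The Schur complement formula gives $G_{JJ}\succeq\alpha(K_{JJ}+\alpha I)^{-1}$. Also $K_{jj}\le1$ and $G^2\preceq G$. Consequently, for $|J|=2$,

$$G_{jj}\ge\frac\alpha{\alpha+1}\ge\frac12,\qquad\det G_{JJ}\ge\frac14,\qquad\sum_{i\ne j}G_{ij}^2\le G_{jj}-G_{jj}^2\le\frac14.\tag{11}$$

Truncation is 1-Lipschitz and fixes each $u_j$. So if two untruncated fits have residuals $a$ and $b$ at a point, their losses after truncation differ by at most $|a-b|(|a|+|b|)$.

*Hypothesis stability.* Let $n=m+1$ and $i\ne j$. Let $a$ and $b$ be the residuals at $j$ after omitting $\{j\}$ and $\{i,j\}$, respectively. With $J=\{i,j\}$, solving (10) gives

$$a=\frac{e_j}{G_{jj}},\qquad b=\frac{G_{ii}e_j-G_{ij}e_i}{\det G_{JJ}},\qquad a-b=\frac{G_{ij}(e_i-G_{ij}a)}{\det G_{JJ}}.$$

Put $t=|G_{ij}|=|H_{ij}|\le1/2$. By (11),

$$\begin{aligned}|a-b|(|a|+|b|)&\le(4t|e_i|+8t^2|e_j|)(6|e_j|+4t|e_i|)\\&\le32t|e_ie_j|+16t^2e_i^2+48t^2e_j^2.\end{aligned}$$

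Summed over the $nm$ ordered pairs, the right side is at most $(32\kappa+16)\|e\|^2$. By exchangeability, the absolute loss difference for each pair has expectation $\gamma_\mu$. This proves the first bound.

*Pointwise stability.* Let $n=m$. The two residuals at $i$ are $e_i$ and $e_i/G_{ii}$. The losses therefore differ by at most $(G_{ii}^{-2}-1)e_i^2\le3e_i^2/\alpha$. Averaging over $i$ proves the second bound.

*Risk.* Let $n=m+1$. By exchangeability and (10),

$$\mathbb ER_\mu(f_S)\le\frac1n\sum_j\mathbb E\frac{e_j^2}{G_{jj}^2}\le\Big(1+\frac3\alpha\Big)\frac{\mathbb E\|e\|^2}n.$$

Optimality of the fit gives $\|e\|^2\le\sum_j(w^\top\phi(x_j)-u_j)^2+\alpha\|w\|^2$, and (9) follows. $\square$

*Proof of Theorem 1.* For each eigenvalue $s$ of $K$, we have $s^2/(s+\alpha)^2\le s/(4\alpha)$. The squared Frobenius norm of $H$, and hence of $|H|$, is thus at most $(m+1)/(4m\lambda)\le1/(2\lambda)$. Lemma 3 with $\kappa=(2\lambda)^{-1/2}$ gives both stability bounds. Competitiveness follows from (9) and $L_\lambda(\mu)\le R_\mu(f')$. $\square$

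*Proof of Theorem 3(a).* Fix the seed. Then $H_{ij}=1/(n_b+\alpha)$ if $x_i$ and $x_j$ share a cell containing $n_b$ points, and $H_{ij}=0$ otherwise. So $|H|=H\preceq I$, and Lemma 3 with $\kappa=1$ gives the stability bound.

For the risk, fix $w\in\mathbb R^p$ and define $\tilde w\in\mathbb R^{2^D}$ by

$$\tilde w_b=\frac{\sqrt{\pi/2}}D\sum_{k=1}^D(g_k^\top w)\,b_k,\qquad b\in\{\pm1\}^D.$$

The argument of the sign in $b_k(x)$ is standard normal and has covariance $w^\top x$ with $g_k^\top w$. Hence $\tilde w^\top\phi(x)$ is an average of $D$ independent variables with mean $w^\top x$ and second moment $\pi\|w\|^2/2$. Averaging over the seed,

$$\mathbb E(\tilde w^\top\phi(x)-u)^2\le\mathbb E(w^\top x-u)^2+\frac{\pi\|w\|^2}{2D},\qquad\frac\alpha m\,\mathbb E\|\tilde w\|^2=\frac{\pi\|w\|^2}{2D}.$$

Apply (9) to $\tilde w$, average over the seed, and use $\pi/D\le\lambda$. Minimizing over $w$ gives $\mathbb ER_\mu(f_S)\le(1+3\cdot2^D/m)L_\lambda(\mu)$, which implies (2). $\square$

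*Proof of Theorem 3(b).* Write $r=R_\mu(f')$. The functions $\chi_J(v)=\prod_{k\in J}\sqrt d\,v_k$ form an orthonormal basis for the cube marginal, and

$$h(v,v')=\sum_{J\ne\emptyset}\rho^{|J|-1}\chi_J(v)\chi_J(v').$$

The integral operator $\mathcal H$ with kernel $h$ thus has eigenvalues in $[0,1]$ and fixes all linear functions. The product in the definition of $h$ is nonnegative and has mean one in either argument. So, for every $v'$ in the cube,

$$\mathbb E_x|h(x,v')|\le\frac2\rho,\qquad\mathbb E_xh(x,v')^2=\frac{(1+\rho^2)^d-1}{\rho^2}\le de^{\rho^2d}\le N.\tag{12}$$

Let $\eta(x)=\mathbb E[u\mid x]$. The correction $f_S-f'$ has mean $\mathcal H\eta$, and its integrated variance is at most $rN/m$ by (12). Therefore

$$\mathbb ER_\mu(f_S)\le\mathbb E(u-\eta(x))^2+\|\eta-\mathcal H\eta\|_{L_2}^2+\frac{rN}m\le\min_w\mathbb E(u-w^\top x)^2+\frac{rN}m.$$

This proves (2). The same computation with the operator $(1-1/m)\mathcal H$ gives $\mathbb ER_\mu(f_{S^{\setminus i}})\le r+rN/m\le2r$.

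Let $\varepsilon=y-f_{S^{\setminus i}}(x)$. The pair $(x,\varepsilon)$ is independent of $z_i$, and adding $z_i$ changes the prediction by $u_ih/m$, where $h=h(x,x_i)$. By the Cauchy–Schwarz inequality and (12),

$$\gamma_\mu\le\frac2m\sqrt{\mathbb E[u_i^2|h|]\ \mathbb E[\varepsilon^2|h|]}+\frac{\mathbb E[u_i^2h^2]}{m^2}\le\frac{4\sqrt2\,r}{\rho m}+\frac{rN}{m^2}\le\frac{7r}{\rho m}.\qquad\square$$

## 6. Conclusions and Future Work

Under (3), and for $N$ polynomial in $1/\lambda$, the best hypothesis stability of a competitive HTL algorithm has order $R_\mu(f')/(m\sqrt\lambda)$, and the algorithm of Kuzborskij & Orabona (2013) already attains it. The dependence on $\lambda$ can be removed, but only when $N$, and hence the sample size, is exponential in $1/\lambda$.

Between the polynomial and exponential regimes, we have determined the optimum for the cube marginal and for algorithms with linear corrections. For unrestricted algorithms and arbitrary marginals, our bounds in that range differ by a factor of at most $\mathcal O(\sqrt{\log(\lambda N)})$. We do not know whether the rate of Algorithm 3 can be attained under every input distribution.
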